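# Arbitrarily Slow Rates of Density Estimation in the One-Parameter Model $X+\theta Y$

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X$ and $Y$ be independent random variables with the Cantor distribution. For almost every $\theta\in[0,1]$, $X+\theta Y$ has a density $f_\theta$, and the sample mean determines $\theta$ with an error of order $n^{-1/2}$. We show that these densities nevertheless admit no common rate of convergence. Given any density estimate $\hat f_n$ and any positive numbers $a_n\to0$, there is a $\theta$ for which $f_\theta$ exists, is square integrable, and almost surely satisfies

$$\int|\hat f_n(x)-f_\theta(x)|\,dx\ge a_n\quad\text{for all large }n.$$

For another independent pair $X,Y$, the same happens on $1/2\le\theta\le1$, although every $\theta$ gives a continuous density that is bounded by 2 and vanishes outside $[0,1]$. On this parameter interval, a rate does exist if $X,Y$ are independent, take values in $[0,1]$, and have characteristic functions in $L_4$. The exponent 4 cannot be increased.

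## 1. Introduction

Let $Z_1,Z_2,\dots$ be independent observations from an unknown density $f$ on the line. An *estimate* is any sequence of Borel functions $\hat f_n(x)=\hat f_n(x,Z_1,\dots,Z_n)$. We write $\|\cdot\|$ for the $L_1$ norm, and $G$ for the class of densities on $[0,1]$ that are bounded by 2.

Boyd and Steele (1978) showed that the mean integrated squared error cannot be $o(1/n)$ throughout the one-parameter family of centered normal densities. Devroye (1983) showed that larger classes, such as $G$, have no rate at all: for each estimate and each sequence $a_n\to0$, some member has mean error above $a_n$ infinitely often. Birgé (1986) obtained a bound that holds at all large sample sizes, and Devroye (1995) gave another proof of it.

These proofs use families with infinitely many free coordinates, tailored to $a_n$. The coordinates can be coded as the digits of one real number, but that does not give a parametric model in any ordinary sense. We ask how far the class can be reduced. It turns out that one real parameter, entering linearly, is enough.

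Let $(X,Y)$ have a known law on $[0,1]^2$, and let $\Theta\subseteq[0,1]$ be a closed interval. We use the following notation:

- $\mu_\theta$: the law of $X+\theta Y$.
- $f_\theta$: the density of $\mu_\theta$, if there is one.
- $F$: the class of all these densities, $\theta\in\Theta$.

Call a class *slow* if, for every estimate and all positive numbers $a_n\to0$, it contains an $f$ such that

$$P_f(\|\hat f_n-f\|<a_n)\le2^{-n}\quad\text{for all large }n.\tag{1}$$

Suppose that a class of densities on $[0,2]$ is slow, and let $p\ge1$. Apply (1) to $\hat f_nI_{[0,2]}$ and $a_n^{1/(2p)}$. Hölder's inequality and the Borel–Cantelli lemma give an $f$ in the class with

$$a_n^{-1}\int|\hat f_n-f|^p\to\infty\ \text{ a.s.},\qquad a_n^{-1}E\int|\hat f_n-f|^p\to\infty.\tag{2}$$

**Theorem 1.** *Let $b\ge2$ be an integer, let $\Theta=[0,1]$, and let*

$$(X,Y)=\sum_{k\ge1}(\xi_k,\eta_k)b^{-k},$$

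*where the pairs $(\xi_k,\eta_k)\in\{0,\dots,b-1\}^2$ are independent and identically distributed, with entropy $H>1$ to the base $b$. Assume that $\mu_\theta$ is singular for a dense set of $\theta\in[0,1]$.*

*(i) For almost every $\theta$, $f_\theta$ exists. There are a kernel estimate and a $\gamma>0$ such that $E\|\hat f_n-f_\theta\|=O(n^{-\gamma})$ for almost every $\theta$.*

*(ii) $F$ is slow. So is $\{h\in F:\|h-f\|\le r\}$, for every $f\in F$ and $r>0$.*

*(iii) For every $p>1$, $F\cap L_p$ is either empty or slow.*

**Theorem 2.** *Let $\Theta=[1/2,1]$, and consider independent $X,Y$ with values in $[0,1]$ and characteristic functions $\varphi_X,\varphi_Y$.*

*(i) There is a pair for which every $\mu_\theta$ has a continuous density in $G$, and $F$ is slow.*

*(ii) There is a pair for which $\varphi_X,\varphi_Y\in L_r$ for all $r>4$, every $\mu_\theta$ has a density, and $F$ is slow.*

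*(iii) If $\varphi_X,\varphi_Y\in L_4$, then every $\mu_\theta$ has a density, and some estimate satisfies $\sup_\theta E\|\hat f_n-f_\theta\|\to0$.*

**Remark 1.** (Examples.) Theorem 1 applies to independent $X,Y$ in these two cases:

(a) Both have the Cantor distribution. Here $b=3$, the digits are 0 or 2 with equal probabilities, and $H=\log4/\log3$.

(b) Both have independent binary digits with mean $q\ne1/2$ and entropy above $1/2$ bit, for instance $q=1/3$.

Singularity follows from the argument of Erdős (1939). For an integer $m$, $\varphi_X(2\pi m)$ is an absolutely convergent product without a zero factor. Also, $\varphi_X(2\pi bm)=\varphi_X(2\pi m)$. If $\theta=m/m'$ is rational, the characteristic function of $\mu_\theta$ therefore takes the value $\varphi_X(2\pi m')\varphi_Y(2\pi m)\ne0$ at every point $2\pi m'b^k$. So $\mu_\theta$ has no density. A convergent series of independent discrete variables has either an absolutely continuous or a singular law (Jessen and Wintner, 1935). Thus $\mu_\theta$ is singular.

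If the law $\sigma$ of $(X,Y)$ satisfies $\iint|z-z'|^{-1}d\sigma\,d\sigma<\infty$, then $f_\theta\in L_2$ for almost all $\theta$ (Kaufman, 1968). This holds in case (a), where discs of radius $r$ have mass $O(r^H)$. Part (iii) then gives the first claim of the summary.

**Remark 2.** (Knowing the parameter.) By (2), Theorem 2(i) strengthens the slow convergence theorem for $G$ on the line, for every $p\ge1$. One linear model inside $G$ serves for all sequences $a_n$.

In all our examples, $\hat\theta=(\bar Z_n-EX)/EY$ has mean error $O(n^{-1/2})$. Hence $\mu_\theta$ can be estimated at this rate in the Wasserstein distance. Even revealing the first $m_n$ digits of $\theta$, for any prescribed integers $m_n$, does not give an $L_1$ rate. Indeed, the proofs show that (1) holds for the best of any finite list of estimates, whose length may depend on $n$.

**Remark 3.** (Limits of the results.) The bad parameter depends on the estimate and on $a_n$. By Theorem 1(i), the bad parameters cannot be required to have positive Lebesgue measure. The singularity assumption cannot be dropped: if $X$ is uniform and independent of $Y$, then $\|f_\theta-f_{\theta'}\|\le2|\theta-\theta'|$, and the rate $n^{-1/2}$ is attainable. Theorem 2(ii) and (iii) locate the boundary in terms of the integrability of characteristic functions.

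**Remark 4.** (Self-similar measures.) The laws in Theorem 1 are projections of a planar self-similar measure. Part (i) is included for contrast and rests on standard projection arguments; see Kaufman (1968), Hu and Taylor (1994), Peres and Schlag (2000), and, for much smaller exceptional sets, Shmerkin and Solomyak (2016). Dense sets of singular parameters were studied by Nazarov, Peres and Shmerkin (2012) and Simon and Vágó (2017). Baker and Banaji (2026) constructed self-similar measures whose Fourier transforms tend to zero very slowly. These results do not give (ii), which requires alternatives that have densities and are difficult to detect.

Kittle and Kogler (2026) proved that an absolutely continuous self-similar measure has a density in some $L_p$, $p>1$. Lemma 2 below is a finite-scale form of this fact for our measures, which we need for singular $\mu_\theta$ too. Its proof is a stopping argument in the manner of Gehring (1973). Lemma 3 localizes the averaging method of Kaufman and of Peres and Schlag. The main new step is Lemma 4: near every parameter with a density, $\theta\mapsto f_\theta$ has $L_1$ jumps of every sufficiently small size. Theorem 2 uses classical Riesz products.

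## 2. Proofs

The class $F$ is always closed in $L_1$, because $\Theta$ is compact and $\mu_\theta$ is continuous in distribution. For densities on $[0,2]$, write $h_j\rightharpoonup f$ if the $h_j$ are uniformly integrable and converge to $f$ in distribution. Then $\int\phi h_j\to\int\phi f$ for every bounded Borel function $\phi$, by Lusin's theorem. The same holds for the $n$-fold product densities, which are also uniformly integrable and converge in distribution.

**Lemma 1.** *Let $D_0,D_1,\dots\subseteq F$, $0<\ell_k\le r_k$, and $\sum_{k\ge1} r_k\le r<\infty$. Suppose that for each $k\ge1$ and $f\in D_{k-1}$ there are $h_j\in D_k$ with*

$$h_j\rightharpoonup f,\qquad \ell_k\le\|h_j-f\|\le r_k.$$

*Then $\{h\in F:\|h-f^0\|\le r\}$ is slow for every $f^0\in D_0$.*

*Proof.* Fix $\hat f_n$ and $a_n$, and put $Q_n(f)=P_f(\|\hat f_n-f\|\le a_n)$. Take $f,h_j$ as in the statement, and fix $n$. The statistics $L_J=\inf_{j\ge J}\|\hat f_n-h_j\|$ increase to a limit $L$.

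Weak lower semicontinuity of the norm gives $L\ge\|\hat f_n-f\|$. The triangle inequality gives $L\ge\ell_k-\|\hat f_n-f\|$. Thus $L\ge\ell_k/2$. (If $\hat f_n$ is not integrable, all its distances to densities are infinite.) For $j\ge J$,

$$Q_n(h_j)\le P_{h_j}(L_J\le a_n)\longrightarrow P_f(L_J\le a_n)\quad(j\to\infty).$$

Letting $J\to\infty$, we obtain

$$\limsup_jQ_n(h_j)\le Q_n(f),\qquad\text{and}\qquad\lim_jQ_n(h_j)=0\ \text{ if }a_n<\ell_k/2.\tag{3}$$

Choose $n_1<n_2<\cdots$ so that $a_n<\ell_k/2$ for $n\ge n_k$. We can successively choose $f^k\in D_k$ with $\|f^k-f^{k-1}\|\le r_k$ and

$$Q_n(f^k)<2^{-n},\qquad n_1\le n<n_{k+1}.$$

Indeed, the first part of (3) preserves the inequalities for $n<n_k$, and the second supplies the new ones. The $f^k$ converge in $L_1$ to some $f\in F$ within distance $r$ of $f^0$. Their product laws converge in variation. By Fatou's lemma,

$$P_f(\|\hat f_n-f\|<a_n)\le\liminf_kQ_n(f^k)\le2^{-n},\qquad n\ge n_1.\qquad\blacksquare$$

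For the finite lists of Remark 2, replace $Q_n$ by its sum over the list.

### Family 1: independent digits

Assume the hypotheses of Theorem 1. Fix a $C^\infty$ density $K\le2$ supported in $[0,1]$, and for integers $N\ge0$ define

$$K_N(x)=b^NK(b^Nx),\qquad g_{\theta,N}=\mu_\theta*K_N,\qquad\Delta_{\theta,N}=g_{\theta,N+1}-g_{\theta,N}.$$

The densities $g_{\theta,N}$ vanish outside $[0,3]$, and

$$\|g_{\theta,N}-g_{\theta',N}\|\le\|K'\|\,b^N|\theta-\theta'|.\tag{4}$$

Put $\pi_\theta(x,y)=x+\theta y$. Let $p_l(w)$, $w\in\mathbb Z^2$, be the law of $\sum_{k\le l}(\xi_k,\eta_k)b^{l-k}$. Conditioning on the first $l$ digit pairs gives

$$g_{\theta,N}(x)=\sum_wp_l(w)\,b^lg_{\theta,N-l}(b^lx-\pi_\theta w),\qquad0\le l\le N.\tag{5}$$

The same identity holds for $\Delta$. Consequently,

$$\|\Delta_{\theta,N+1}\|\le\|\Delta_{\theta,N}\|.\tag{6}$$

For a density $h$, let $\tau(h,t)=\int(h-t)_+$. Note that $|\tau(h,t)-\tau(h',t)|\le\|h-h'\|$. By Jensen's inequality, $\tau(h*K_N,t)\le\tau(h,t)$. Finally, set $\beta_0=1/(56b)$.

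**Lemma 2.** *Let $B\ge2$, and suppose that $\tau(g_{\theta,l},B)\le\beta$ for $0\le l\le N$. Then $g=g_{\theta,N}$ satisfies*

$$\tau(g,14bBt)\le28b\beta\,\tau(g,t),\qquad t\ge1.\tag{7}$$

*If $\beta\le\beta_0$, then, with $\kappa=\log2/\log(14bB)$,*

$$\tau(g,t)\le2t^{-\kappa},\qquad t\ge1.\tag{8}$$

*The same conclusions hold for $g=f_\theta$ if this density exists and $\tau(f_\theta,B)\le\beta$.*

*Proof.* Consider the half-open $b$-adic intervals $I$ of lengths $b^{-l}$, $0\le l\le N$. Let $7I$ be the concentric interval seven times as long, and put $A(I)=|I|^{-1}\int_{7I}g$.

Use (5) with $b^{-l}=|I|$. Every term that is nonzero somewhere on $I$ is supported in $7I$. These terms therefore have total weight at most $A(I)|I|$. In each of them, use $g_{\theta,N-l}\le B+(g_{\theta,N-l}-B)_+$. This gives

$$\int_I(g-BA(I))_+\le\beta A(I)|I|.\tag{9}$$

When $l=N$, we even have $g\le BA(I)$ on $I$, since $g_{\theta,0}\le2$.

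Let $\lambda=14t$, and select the maximal intervals with $A(I)>\lambda$. They are disjoint and finite in number, and none has length 1. Comparison with the parent interval shows that each has $A(I)\le b\lambda$. Outside their union, $g\le B\lambda$. By (9), with the sum over the selected intervals,

$$\tau(g,bB\lambda)\le b\beta\lambda\sum|I|.$$

For a selected interval, $\int_{7I}(g-t)_+\ge(\lambda-7t)|I|=t|7I|$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence

$$\sum|I|\le\Big|\bigcup7I\Big|\le2\tau(g,t)/t,$$

and (7) follows. If $\beta\le\beta_0$, iteration gives $\tau(g,(14bB)^i)\le2^{-i}$, which implies (8). For the last assertion, the hypothesis holds for every $N$ by Jensen's inequality, and we let $N\to\infty$. $\blacksquare$

**Lemma 3.** *Let $\theta^*\in[0,1]$, and suppose that $g=g_{\theta^*,N}$ satisfies (8) for some $\kappa>0$. Then*

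$$b^N\int_{\{\theta\in[0,1]:\,|\theta-\theta^*|\le b^{-N}\}}\|\Delta_{\theta,N+j}\|\,d\theta\le Ce^{-cj},\qquad j\ge0,$$

*where $C,c>0$ depend only on $\kappa$, $K$, $b$ and the digit law.*

*Proof.* Choose $\alpha>0$ with $1+2\alpha<H$, and put $t=b^{\alpha j}$. We first discard two small parts of the measure.

Let $p'(w)=p_j(w)$ if $p_j(w)\le b^{-(1+2\alpha)j}$, and let $p'(w)=0$ otherwise. Under $p_j$, the variable $-\log_bp_j(w)$ is a sum of $j$ independent, identically distributed, bounded variables with mean $H$. By Hoeffding's inequality, the discarded mass is at most $e^{-cj}$.

Let $S$ be the union of the $b$-adic intervals $I$ of length $b^{-N}$ with $\mu_{\theta^*}(I)>4t|I|$. The set $S'=S+[0,b^{-N}]$ has measure at most $2|S|$. Therefore

$$\mu_{\theta^*}(S)\le\int_{S'}g\le2t|S|+\tau(g,t)\le\tfrac12\mu_{\theta^*}(S)+2t^{-\kappa},$$

so that $\mu_{\theta^*}(S)\le4t^{-\kappa}$. Restrict the law $\sigma$ of $(X,Y)$ to $\{z:\pi_{\theta^*}z\notin S\}$, call the result $\sigma'$, and set

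$$\rho=\sum_wp'(w)\,\sigma'(\cdot-w).$$

This measure is dominated by the law of $b^j(X,Y)$, and its missing mass is at most $e^{-cj}+4t^{-\kappa}$.

Write $\psi_N=K_{N+1}-K_N$, and let $\pi_\theta\rho$ be the image of $\rho$. For $\theta\in[0,1]$, the function $(\pi_\theta\rho)*\psi_N$ vanishes outside $[0,3b^j]$. Rescaling and the Cauchy–Schwarz inequality give

$$\|\Delta_{\theta,N+j}\|\le2e^{-cj}+8t^{-\kappa}+\sqrt{3T(\theta)},\qquad T(\theta)=b^j\|(\pi_\theta\rho)*\psi_N\|_2^2.\tag{10}$$

Let $\Gamma(x)=\int\psi_0(y)\psi_0(x+y)\,dy$. Take a smooth $\chi\ge I_{[-1,1]}$ supported in $[-2,2]$, and define $J(r,s)=\int\Gamma(r+vs)\chi(v)\,dv$. Expanding the square in $T$, with $z=(x,y)$ and $z'=(x',y')$, we find

$$\int T(\theta^*+vb^{-N})\chi(v)\,dv=b^{j+N}\iint J\big(b^N\pi_{\theta^*}(z-z'),\,y-y'\big)\,d\rho(z')\,d\rho(z).\tag{11}$$

The function $\Gamma$ is even, is supported in $[-1,1]$, and has integral zero. It is thus the second derivative of a compactly supported function. Two integrations by parts, followed by a change of variable, give $|J(r,s)|\le C(1+|s|)^{-3}$. Also, $J(r,s)=0$ if $|r|>1+2|s|$. It follows that the suprema of $|J|$ over the unit lattice squares have a finite sum.

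Fix $z$, and consider the $z'$ for which the argument of $J$ in (11) lies in a given unit square. They form a set of diameter at most 3, which meets a bounded number of the squares $w+[0,1]^2$. On this set, $\pi_{\theta^*}z'$ lies in an interval of length $b^{-N}$. By the definitions of $p'$ and $\sigma'$, its $\rho$-measure is at most

$$C\,b^{-(1+2\alpha)j}\,t\,b^{-N}=C\,b^{-j-N}b^{-\alpha j}.$$

Since $\rho$ has mass at most 1, (11) is at most $Cb^{-\alpha j}$. Integrate (10) and apply the Cauchy–Schwarz inequality once more. $\blacksquare$

**Lemma 4.** *For every $f\in F$ and $0<\varepsilon\le\beta_0/3$, there are $h_j\in F$ with $h_j\rightharpoonup f$ and $\|h_j-f\|\to\varepsilon$.*

*Proof.* We follow a nearby singular law through finer and finer scales until its distance from $f$ reaches $\varepsilon$. A small change of parameter then stops the distance from growing.

Write $f=f_{\theta_0}$, and choose $B\ge2$ with $\tau(f,B)\le\beta_0/3$. Let $0<\delta<\varepsilon$. The constants below may depend on $B$, but not on $\delta$. Choose $N_0$ such that

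$$\|g_{\theta_0,N_0}-f\|<\delta,\qquad\|\Delta_{\theta_0,N_0}\|<\delta.$$

By (4), we can take $\theta^*\in[0,1]$ with $\mu_{\theta^*}$ singular and $|\theta^*-\theta_0|<\delta$, so close to $\theta_0$ that both inequalities persist at $\theta^*$ and $\|g_{\theta^*,l}-g_{\theta_0,l}\|<\delta$ for $l\le N_0$.

The variation distance is lower semicontinuous under convergence in distribution. Hence $\|g_{\theta^*,N}-f\|\to2$ as $N\to\infty$. Let $N>N_0$ be the first index at which this distance is at least $\varepsilon$. By (6), every step after $N_0$ has size less than $\delta$, and so

$$\varepsilon\le\|g_{\theta^*,N}-f\|\le\varepsilon+\delta.\tag{12}$$

Compare $g_{\theta^*,l}$ with $g_{\theta_0,l}$ for $l\le N_0$, and with $f$ for $N_0<l\le N$. In both cases,

$$\tau(g_{\theta^*,l},B)\le\beta_0/3+\varepsilon+\delta\le\beta_0.$$

Lemmas 2 and 3 therefore apply at $(\theta^*,N)$.

The interval $V=\{\theta\in[0,1]:|\theta-\theta^*|\le\delta b^{-N}\}$ has length at least $\delta b^{-N}$. For $\theta\in V$, (4) and (6) give

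$$\|g_{\theta,N}-g_{\theta^*,N}\|\le C\delta,\qquad\|\Delta_{\theta,N+j}\|\le\|\Delta_{\theta,N}\|\le C\delta.\tag{13}$$

Together with Lemma 3, this yields

$$\frac1{|V|}\int_V\sum_{j\ge0}\|\Delta_{\theta,N+j}\|\,d\theta\le C\sum_{j\ge0}\min(\delta,\delta^{-1}e^{-cj})=O\big(\delta\log(1/\delta)\big).$$

Choose $\theta\in V$ at which the sum does not exceed its average. The $g_{\theta,l}$ then converge in $L_1$, necessarily to a density of $\mu_\theta$. By (12) and (13),

$$\|f_\theta-f\|=\varepsilon+O\big(\delta\log(1/\delta)\big).$$

Let $\delta\to0$ along a sequence. The chosen parameters tend to $\theta_0$, so their laws converge in distribution to $\mu_{\theta_0}$. Eventually $\tau(f_\theta,B)\le\beta_0$. By Lemma 2, these densities satisfy (8) with a common $\kappa$, and are thus uniformly integrable. $\blacksquare$

*Proof of Theorem 1.* (i) Since $g_{0,0}\le2$, Lemma 3 applies with $\theta^*=0$, $N=0$ and $\kappa=1$. It shows that $\sum_je^{cj/2}\|\Delta_{\theta,j}\|<\infty$ for almost all $\theta$. For these $\theta$, $f_\theta$ exists and $\|f_\theta-g_{\theta,N}\|=O(e^{-cN/2})$. The estimate $\hat f_n(x)=n^{-1}\sum_iK_N(x-Z_i)$ satisfies $E\|\hat f_n-g_{\theta,N}\|\le(6b^N/n)^{1/2}$. Take $b^N$ of order $\sqrt n$.

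(ii) Put $\varepsilon_k=2^{-k}\min(r,\beta_0)/3$. By Lemma 4, Lemma 1 applies with $D_k=F$, $\ell_k=\varepsilon_k/2$ and $r_k=2\varepsilon_k$.

(iii) If $f\in F\cap L_p$, then $\tau(f,B)=o(B^{1-p})$ as $B\to\infty$. We can thus choose $B\ge2$ with $\tau(f,B)\le\beta/2$, where $\Lambda=14bB$ and $\beta=\beta_0\Lambda^{1-p}$. Let $h\in F$ and $\|h-f\|\le\beta/2$. By (7), $\tau(h,\Lambda^i)\le2^{-i}\Lambda^{i(1-p)}$ for all $i\ge0$. Hence

$$\int h^p=p(p-1)\int_0^\infty t^{p-2}\tau(h,t)\,dt<\infty.$$

So $F\cap L_p$ contains one of the slow classes of (ii). $\blacksquare$

### Family 2: Riesz products

Now $\Theta=[1/2,1]$. Call $(u,v)$ *admissible* if $u$ and $v$ are $C^\infty$ densities supported in $[0,3/4]$ and $[0,1/4]$, respectively. Such a pair produces the densities

$$h_\theta(z)=\int u(z-\theta y)v(y)\,dy,$$

which vanish outside $[0,1]$. For $0<\varepsilon\le1/10$, an integer $m\ge1$, and independent uniform angles $U_l$, define

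$$\omega(\varepsilon,m)=E\Big|\prod_{l=1}^m\big(1+\varepsilon m^{-1/2}\cos U_l\big)-1\Big|.$$

The second moment gives $\omega(\varepsilon,m)\le(e^{\varepsilon^2/2}-1)^{1/2}\le\varepsilon$. Also, $\inf_m\omega(\varepsilon,m)>0$, because each term is positive and the product has a nondegenerate lognormal limit law.

**Lemma 5.** *Let $(u,v)$ be admissible, and let $\theta^*$ lie in an open interval $I\subset\Theta$. Take $\varepsilon,m$ as above, $\delta>0$, and finitely many exponents $r>4$. There is an admissible pair $(\tilde u,\tilde v)$, producing densities $\tilde h_\theta$, such that:*

*(a) $\sup_z|\tilde h_\theta(z)-h_\theta(z)|\le\delta$ for $\theta\in\Theta\setminus I$.*

*(b) $\big|\,\|\tilde h_{\theta^*}-h_{\theta^*}\|-\omega(\varepsilon,m)\big|\le\delta$.*

*(c) $\|\tilde h_\theta-h_\theta\|_2\le2\varepsilon\|h_\theta\|_2+\delta$ for all $\theta\in\Theta$. If $m=1$, then also $|\tilde h_\theta-h_\theta|\le\varepsilon h_\theta+\delta$ pointwise.*

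*(d) $\int|\varphi_{\tilde u}|^r\le\exp(m^{1-r/4})\int|\varphi_u|^r$ for the given exponents, and likewise for $v$.*

*Proof.* Put $\gamma=\varepsilon m^{-1/2}$ and $\alpha=\sqrt{2\gamma}<1$. In one step, multiply $u(x)$ by $1+\alpha\cos Mx$, multiply $v(y)$ by $1+\alpha\cos M\theta^*y$, and normalize. The normalizing factors tend to 1 as $M\to\infty$.

Expand the product in the convolution. Terms whose frequency in $y$ is at least $M/2$ tend to zero, by integration by parts. Uniformly in $\theta$ and $z$, the new density is therefore $h_\theta+\gamma R_\theta+o(1)$, where

$$R_\theta(z)=\int u(z-\theta y)v(y)\cos\big(Mz-M(\theta-\theta^*)y\big)\,dy.$$

We have $|R_\theta|\le h_\theta$ and $R_{\theta^*}(z)=h_{\theta^*}(z)\cos Mz$. Integration by parts in $y$ shows that $R_\theta\to0$ uniformly for $\theta\notin I$. Integration by parts in $z$ shows that $\int R_\theta h'_\theta\to0$ uniformly in $\theta$, whenever the $h'_\theta$ are produced by a fixed admissible pair.

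Perform $m$ steps, choosing $M_1,\dots,M_m$ successively large. This gives (a) and the pointwise part of (c).

At $\theta^*$, the final density is arbitrarily close to $h_{\theta^*}(z)\prod_l(1+\gamma\cos M_lz)$. Let $M_m\to\infty$, then $M_{m-1}\to\infty$, and so on. In the integral of $h_{\theta^*}(z)\,|\prod_l(1+\gamma\cos M_lz)-1|$, each phase is then replaced by an independent uniform angle. This proves (b).

Let $h^{(l)}_\theta$ be the density after $l$ steps. By the asymptotic orthogonality of $R_\theta$, step $l$ increases each of $\|h^{(l-1)}_\theta\|_2^2$ and $\|h^{(l-1)}_\theta-h_\theta\|_2^2$ by at most $\gamma^2\|h^{(l-1)}_\theta\|_2^2+o(1)$. Thus, up to an arbitrarily small error,

$$\|\tilde h_\theta-h_\theta\|_2^2\le\big((1+\gamma^2)^m-1\big)\|h_\theta\|_2^2\le4\varepsilon^2\|h_\theta\|_2^2.$$

This proves (c).

Before normalization, one step changes $\varphi_u(t)$ into $\varphi_u(t)+\frac\alpha2\big(\varphi_u(t+M)+\varphi_u(t-M)\big)$. As $M\to\infty$, the factor by which $\int|\varphi_u|^r$ changes tends to $1+2(\alpha/2)^r<\exp(m^{-r/4})$. The same holds for $v$, and (d) follows. $\blacksquare$

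*Proof of Theorem 2.* To each finite sequence $s$ of positive integers, assign an open interval $I_s$ with midpoint $\theta_s$. Start with $I_\emptyset=(1/2,1)$. Let $I_{s1},I_{s2},\dots$ be disjoint subintervals of $I_s\setminus\{\theta_s\}$ whose midpoints tend to $\theta_s$. Any $\theta$ lies in at most one $I_s$ for each length $|s|$. The point $\theta_s$ lies only in the intervals of the initial segments of $s$.

Enumerate the nonempty sequences as $s_1,s_2,\dots$, and put $\varepsilon_k=\delta_k=2^{-k}/10$. Start from an admissible pair with $u\le3/2$. At stage $i$, apply Lemma 5 with

$$I=I_{s_i},\quad\theta^*=\theta_{s_i},\quad\varepsilon=\varepsilon_{|s_i|},\quad\delta=\delta_i,\quad m=m_i,$$

and with the exponents $4+1/l$, $1\le l\le i$. Take $m_i=1$ for part (i) and $m_i=2^i$ for part (ii). Denote the resulting pair by $(u_i,v_i)$ and its densities by $h^i_\theta$.

By (a) and (c),

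$$\|h_\theta^i\|_2\le(3/2+1/10)\prod_k(1+2\varepsilon_k),$$

and $\sum_i\|h_\theta^i-h_\theta^{i-1}\|_2<\infty$ for every $\theta$. Let $X,Y$ be independent, with laws that are limits of $u_i,v_i$ along a common subsequence. Then every $\mu_\theta$ has the density $f_\theta=\lim_ih^i_\theta$. These densities are bounded in $L_2$, so $f_{\theta_{sj}}\rightharpoonup f_{\theta_s}$ as $j\to\infty$.

Fix $s$ of length $k-1$, and take $i_0$ beyond the stages of all its nonempty initial segments. For large $j$, the stage $i=i(j)$ of $sj$ comes after $i_0$. It is the only stage after $i_0$ whose interval contains $\theta_{sj}$, and no interval used after $i_0$ contains $\theta_s$. By (a),

$$\Big\|f_{\theta_{sj}}-f_{\theta_s}-\big(h^i_{\theta_{sj}}-h^{i-1}_{\theta_{sj}}\big)\Big\|\le\big\|h^{i_0}_{\theta_{sj}}-h^{i_0}_{\theta_s}\big\|+2\sum_{l>i_0}\delta_l.$$

Let $j\to\infty$ and then $i_0\to\infty$. By (b),

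$$\|f_{\theta_{sj}}-f_{\theta_s}\|-\omega(\varepsilon_k,m_{i(j)})\to0.$$

Lemma 1 now applies with $D_k=\{f_{\theta_s}:|s|=k\}$, $\ell_k=\frac12\inf_m\omega(\varepsilon_k,m)$ and $r_k=2\varepsilon_k$. Hence $F$ is slow in both cases.

When $m_i=1$, (a) and the pointwise bound in (c) give $h^i_\theta\le(3/2+1/10)e^{1/10}<2$. They also show that, for each $\theta$, the $h^i_\theta$ converge uniformly in $z$. Thus $f_\theta$ is a continuous member of $G$, which proves (i).

When $m_i=2^i$, we have $\sum_im_i^{1-r/4}<\infty$ for each $r>4$. By (d) and Fatou's lemma, $\varphi_X,\varphi_Y\in L_{4+1/l}$ for every $l$. Since characteristic functions are bounded, (ii) follows.

For (iii), the Cauchy–Schwarz inequality gives, for all $\theta\in[1/2,1]$ and $T\ge0$,

$$\int_{|t|>T}|\varphi_X(t)\varphi_Y(\theta t)|^2dt\le\Big(2\int|\varphi_Y|^4\int_{|t|>T}|\varphi_X|^4\Big)^{1/2}=:e(T).$$

Here $e(0)<\infty$, so $\mu_\theta$ has a density in $L_2$, and $e(T)\to0$ as $T\to\infty$. Let $\hat f_n$ be the inverse Fourier transform of the empirical characteristic function truncated to $|t|\le\sqrt n$. By Plancherel's identity,

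$$\sup_\theta E\|\hat f_n-f_\theta\|_2^2\le\frac1{\pi\sqrt n}+\frac{e(\sqrt n)}{2\pi}\to0.$$

Restricting $\hat f_n$ to $[0,2]$ gives the required $L_1$ convergence. $\blacksquare$
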